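\documentclass[reqno,a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\WT}{\mathrm{WT}_C}
\newcommand{\DD}{\mathrm{D}_C}
\newcommand{\Sl}{\mathrm{S}_C}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}[1]{\textup{($\mathsf T_{#1}$)}}

\title[A sharp fundamental theorem of weak transport]{A sharp form of the fundamental theorem of weak optimal transport}
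\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fundamental theorem of weak optimal transport, due to Beiglb\"ock, Pammer, Riess and Schrott, provides dual optimizers for costs that obey a global growth bound and a continuity condition.

We replace the growth bound by a necessary and sufficient condition. For a class of costs that contains theirs and allows martingale constraints, the dual problem is attained exactly when the optimal value has finite slope under bounded changes of density of the second marginal. This slope is the least $L^1$-norm of an optimal potential. We also weaken the continuity condition to one which, for hereditary costs, characterizes quasi-sure dual attainment. Finally, we obtain possibly non-integrable potentials with finiteness of the cost in place of any growth bound.
\medskip

\emph{keywords:} weak optimal transport, dual attainment, complementary slackness, Lebesgue property, martingale optimal transport
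\end{abstract}
\maketitle

\section{Introduction}

In weak optimal transport (WOT), introduced by Gozlan, Roberto, Samson and Tetali \cite{GRST}, the cost of moving mass from a point may depend non-linearly on the distribution to which it is sent. As in classical transport, the structure of optimal couplings is read off from optimal dual potentials. The general existence result for these potentials is the \emph{fundamental theorem of WOT} of Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS}. Its hypotheses are sufficient but not necessary, and the purpose of this paper is to give an exact criterion. We begin with the setting.

Let $X,Y$ be Polish metric spaces and $p\in[1,\infty)$. The probabilities on $Y$ with finite $p$-th moment form the space $\cP_p(Y)$, which carries the $p$-Wasserstein topology. By a \emph{cost} we always mean a Borel function $C:X\times\cP_p(Y)\to[0,\infty]$ that is convex and lsc in its second argument. For $\mu\in\cP(X)$ and $\nu\in\cP_p(Y)$ the primal problem is
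\[
\WT(\mu,\nu)=\inf_{\pi\in\cpl(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx),
\]
where $(\pi_x)_x$ is the disintegration of the coupling $\pi$. Potentials are Borel functions with values in $[-\infty,\infty)$, and $\cL^1(\rho)$ consists of the $\rho$-integrable ones. A pair of potentials $(f,g)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
f(x)+\rho(g)\le C(x,\rho)
\end{equation}
for all $x\in X$ and all $\rho\in\cP_p(Y)$ with $g\in\cL^1(\rho)$. It is \emph{integrable} if $f\in\cL^1(\mu)$ and $g\in\cL^1(\nu)$. The dual problem is
\[
\DD(\mu,\nu)=\sup\{\mu(f)+\nu(g):(f,g)\text{ admissible and integrable}\}.
\]
An \emph{exhaustion} is an increasing sequence $(Y_k)_k$ of Borel sets with union $Y$.

\begin{theorem}[{\cite[Theorem 1.2]{BPRS}}]\label{thm:old}
For every cost, $\WT(\mu,\nu)$ is attained and equal to $\DD(\mu,\nu)$. Suppose that there are $a\in\cL^1(\mu)$, $b\in\cL^1(\nu)$ and a convex increasing $h:[0,\infty)\to[0,\infty)$ with
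\begin{equation}\label{B}\tag{$\mathsf B$}
C(x,\rho)\le a(x)+\rho(b)+\int h\Big(\frac{d\rho}{d\nu}\Big)\,d\nu\qquad\text{for }\rho\ll\nu,
\end{equation}
and that for all $(x,\rho)$ and all exhaustions
\begin{equation}\label{C}\tag{$\mathsf C$}
\limsup_k C\big(x,\rho|_{Y_k}/\rho(Y_k)\big)\le C(x,\rho).
\end{equation}
Then $\DD(\mu,\nu)$ is attained, and optimizers $\pi$ and $(f,g)$ are characterized by
\begin{equation}\label{eq:slack}
C(x,\pi_x)=f(x)+\pi_x(g)\quad\mu\text{-a.s.}
\end{equation}
\end{theorem}

Our substitute for \eqref{B} concerns only the optimal value. Let $\cD(\nu)$ be the set of bounded probability densities with respect to $\nu$, and let $\|\cdot\|_\infty$ be the norm of $L^\infty(\nu)$. If $\WT(\mu,\nu)<\infty$, the \emph{slope} of the problem is
\[
\Sl(\mu,\nu):=\inf\big\{L\ge0:\WT(\mu,\xi\nu)\ge\WT(\mu,\nu)-L\|\xi-1\|_\infty\text{ for all }\xi\in\cD(\nu)\big\},
\]
with $\inf\emptyset=\infty$. A stronger requirement than finite slope is that for some $0\le G\in\cL^1(\nu)$
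\begin{equation}\label{G}\tag{$\mathsf G$}
\WT(\mu,\xi\nu)\ge\WT(\mu,\nu)-\nu(G|\xi-1|)\qquad\text{for all }\xi\in\cD(\nu).
\end{equation}

Our substitute for \eqref{C} is a family of \emph{tail conditions} indexed by $t\ge0$. We extend costs to positive measures by $C(x,s\rho):=sC(x,\rho)$ for $s>0$ and $C(x,0):=0$. Let $C(x,\rho)<\infty$. We say that \T{t} holds at $(x,\rho)$ if for every exhaustion there are uniformly bounded Borel functions $\xi_j\ge0$, each equal to $t$ outside some $Y_k$, such that
\begin{equation}\tag{$\mathsf T_t$}
\xi_j\to1\quad\rho\text{-a.s.}\qquad\text{and}\qquad\limsup_jC(x,\xi_j\rho)\le C(x,\rho).
\end{equation}
Thus a remote tail of $\rho$ can be multiplied by $t$ at little cost, if the rest of $\rho$ may be adjusted. The cost \emph{satisfies} \T{t} if this holds wherever $C$ is finite, and it satisfies \T{t} \emph{along} a coupling $\gamma$ if it holds at $(x,\gamma_x)$ for $\mu$-a.e.\ $x$. Condition \eqref{C} is \T{0} with the particular choice $\xi_j=1_{Y_j}$.

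The main result is the following.

\begin{theorem}[Criterion for dual attainment]\label{thm:intro}
Let $C$ be a cost that satisfies \T{0}, and let $\WT(\mu,\nu)<\infty$.
\begin{enumerate}[\upshape(i)]
\item $\DD(\mu,\nu)$ is attained if and only if \eqref{G} holds.
\item Suppose that $C$ satisfies \T{t} for all $t>1$ along one coupling of finite cost. Then $\DD(\mu,\nu)$ is attained if and only if $\Sl(\mu,\nu)<\infty$, and in this case
\[
\Sl(\mu,\nu)=\min\{\|g\|_{L^1(\nu)}:(f,g)\text{ is a dual optimizer}\}.
\]
\end{enumerate}
\end{theorem}

Conditions \eqref{B} and \eqref{C} imply the hypotheses of (ii) and finiteness of the slope (Proposition~\ref{prop:verify}). Hence Theorem~\ref{thm:intro} contains the attainment statement of Theorem~\ref{thm:old}.

From finite slope, the Hahn--Banach theorem yields only a finitely additive multiplier. Such a multiplier says nothing about measures singular to $\nu$, and the optimal $\pi_x$ often are singular. The content of (ii) is that conditions on the individual functions $C(x,\cdot)$, with no uniformity in $x$, yield an integrable potential for which \eqref{eq:adm} holds pointwise.

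\subsection{Applications of the criterion}

\subsubsection{Real-valued costs}
If $C$ is real-valued and satisfies \eqref{C}, then \eqref{B} can be replaced by the single condition
\begin{equation}\label{eq:prod}
\int C(x,\nu)\,\mu(dx)<\infty,
\end{equation}
see Corollary~\ref{cor:real}. For the barycentric cost $\vartheta(x-\mean(\rho))$ with convex $\vartheta:\R^d\to[0,\infty)$ and $\nu\in\cP_1(\R^d)$, this asks only that $\vartheta(\cdot-\mean(\nu))\in\cL^1(\mu)$. In \cite[Theorem 3.1]{BPRS} one needs $\vartheta(x-y)\le a(x)+b(y)$ with integrable $a,b$.

\subsubsection{Weak martingale transport}
The constraint $\mean(\rho)=x$ violates both \eqref{B} and \eqref{C}, but it is compatible with all tail conditions. Theorem~\ref{thm:intro} therefore characterizes pointwise, integrable dual attainment for weak martingale transport in every dimension. For integrably bounded costs the slope is finite as soon as $\mu\le_c(1-\eps)\nu+\eps\delta_{\mean(\nu)}$ in convex order for some $\eps>0$. No compactness is needed, see Theorem~\ref{thm:mart}.

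\subsection{Necessity of the tail conditions}
Condition \T{0} can be weakened to \T{t} for $0<t<1$ if \eqref{eq:adm} is required only \emph{quasi-surely}, that is, outside a set of measures which no disintegration of $\nu$ charges. Such potentials still characterize optimal couplings by \eqref{eq:slack}.

In this form the hypotheses are optimal in a large class. Call a cost \emph{hereditary} if $C(x,\rho)<\infty$ implies $C(x,\xi\rho)<\infty$ for all bounded $\xi\ge0$. Real-valued, linear and entropic costs are hereditary. Theorem~\ref{thm:nec} shows that, for a hereditary cost, finite slope implies quasi-sure attainment for all marginals if and only if \T{t} holds for all $t>0$. For pointwise attainment \T{0} cannot be omitted (Example~\ref{ex:sharp}), but we do not claim that it is necessary.

\subsection{Potentials without integrability}
If the slope is infinite, there is no integrable optimizer. For hereditary costs that satisfy the tail conditions, Theorem~\ref{thm:relaxed} still provides an admissible pair for which every optimal coupling satisfies \eqref{eq:slack}. Besides a finite value, it suffices that almost every $C(x,\cdot)$ is finite at one measure dominating $\nu$. In contrast to classical transport, \eqref{eq:slack} then need not imply optimality. We give a counterexample, and a condition under which it does.

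\subsection{Related literature}
Primal existence and duality for WOT were developed in \cite{GRST,ABC,BBP}. The closest work to ours is \cite{BPRS}, whose attainment theorem is used in \cite{Pr,HPT}. We keep its strategy of applying the theorems of Koml\'os and Egorov to a maximizing sequence. Its uniform integrability estimate, which rests on \eqref{B}, is replaced by Lemma~\ref{lem:key}. Optimality conditions for WOT in terms of cyclical monotonicity are given in \cite{BBP,ELN}.

For martingale transport on the line, quasi-sure attainment is due to \cite{BNT}, and pointwise attainment for regular costs to \cite{BLO}. Quasi-sure duality in higher dimension is studied in \cite{DM}. Carlier, Malamut and Sylvestre \cite{CMS} prove dual attainment for WOT with moment constraints on compact spaces under a Slater condition. Chen, Xu and Zhang \cite{CXZ} treat entropic martingale transport with compactly supported first marginal.

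The link between multipliers and bounded steepness of a value function goes back to Gale \cite{Ga}. Finitely additive dual maximizers in classical transport appear in \cite{BLS}. Theorem~\ref{thm:nec} is modelled on the equivalence between the Lebesgue property and dual attainment for monotone convex functionals \cite{JST,Ow}, and it uses Simons' inequality \cite{Si}. Theorem~\ref{thm:relaxed} is a non-linear counterpart of a theorem of Beiglb\"ock and Schachermayer \cite{BS}. The truncation argument in its last part comes from \cite{ST,BS}.

\section{A criterion for dual attainment}\label{sec:main}

In this section we prove Theorem~\ref{thm:intro} together with its quasi-sure version, and then examine the hypotheses.

A Borel set $R\subseteq\cP_p(Y)$ is \emph{$\nu$-full} if $Q(R)=1$ for every probability $Q$ on $\cP_p(Y)$ whose intensity $\int\rho\,Q(d\rho)$ is bounded by a multiple of $\nu$. Such a set contains $\xi\nu$ for every $\xi\in\cD(\nu)$. A pair $(f,g)$ is \emph{quasi-surely admissible} if there is a $\nu$-full set $R$ such that \eqref{eq:adm} holds for all $x\in X$ and all $\rho\in R$ with $g\in\cL^1(\rho)$.

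Suppose that such a pair is integrable. If $\xi\in\cD(\nu)$ and $\pi\in\cpl(\mu,\xi\nu)$, then \eqref{eq:adm} holds at $(x,\pi_x)$ for $\mu$-a.e.\ $x$. Integration gives
\begin{equation}\label{eq:weak}
\mu(f)+\nu(\xi g)\le\WT(\mu,\xi\nu)\qquad\text{for all }\xi\in\cD(\nu).
\end{equation}
If equality holds for $\xi=1$, we call $(f,g)$ a \emph{quasi-sure optimizer}. Dual optimizers are the quasi-sure optimizers that are admissible.

\begin{theorem}\label{thm:main}
Let $C$ be a cost that satisfies \T{t} for $0<t<1$, and let $\WT(\mu,\nu)<\infty$.
\begin{enumerate}[\upshape(i)]
\item (weighted criterion) A quasi-sure optimizer exists if and only if \eqref{G} holds.
\item (slope criterion) Suppose that $C$ satisfies \T{t} for all $t>1$ along some $\gamma\in\cpl(\mu,\nu)$ of finite cost. Then a quasi-sure optimizer exists if and only if $\Sl(\mu,\nu)<\infty$. In this case $\Sl(\mu,\nu)$ is the minimum of $\nu(|g|)$ over all quasi-sure optimizers $(f,g)$.
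\item (pointwise attainment) If $C$ satisfies \T{0}, then \textup{(i)} and \textup{(ii)} also hold with dual optimizers in place of quasi-sure optimizers.
\item (complementary slackness) A coupling $\pi\in\cpl(\mu,\nu)$ and an integrable, quasi-surely admissible pair $(f,g)$ are both optimal if and only if \eqref{eq:slack} holds.
\end{enumerate}
\end{theorem}

Replacing $\xi_j$ by $t+(1-t)\xi_j$ shows that \T{0} implies \T{t} for $0<t<1$. So Theorem~\ref{thm:intro} is a consequence of (iii). The proof is given in Section~\ref{ssec:attain}, after we have constructed suitable maximizing sequences.

\subsection{Maximizing sequences}
Fix $y_0\in Y$, put $w=1+d_Y(\cdot,y_0)^p$, and let $\cC_p$ be the space of continuous $g:Y\to\R$ with $g/w$ bounded. We abbreviate $V:=\WT(\mu,\cdot)$. This function is convex on $\cP_p(Y)$ because $C(x,\cdot)$ is. It is also lsc on $\cP_p(Y)$, as shown in the proof of \cite[Theorem 2.5]{BPRS}.

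\begin{proposition}\label{prop:seq}
Let $V(\nu)<\infty$ and $\eps>0$. There is an admissible integrable pair $(f,g)$ with $g\in\cC_p$ and $\mu(f)+\nu(g)\ge V(\nu)-\eps$. If $0\le G\in\cL^1(\nu)$ and $L>0$ satisfy
\begin{equation}\label{eq:calm}
V(\xi\nu)\ge V(\nu)-\nu(G|\xi-1|)-L\|\xi-1\|_\infty\qquad\text{for all }\xi\in\cD(\nu),
\end{equation}
then the pair can be chosen with $\nu\big((|g|-G)^+\big)\le L$.
\end{proposition}

\begin{proof}
Let $\cM_p$ be the space of signed measures $m$ with $|m|(w)<\infty$, equipped with $\sigma(\cM_p,\cC_p)$. It contains $\cP_p(Y)$, with its usual topology, as a closed convex subset. Extended by $+\infty$, the function $V$ is convex and lsc on $\cM_p$. Let $V^*$ be its conjugate on $\cC_p$.

\emph{Step 1: If $V^*(g)<\infty$, there is $f\in\cL^1(\mu)$ such that $(f,g)$ is admissible and $\mu(f)\ge-V^*(g)$.}
Put $g^C(x)=\inf_\rho\{C(x,\rho)-\rho(g)\}$ and take $\gamma\in\cpl(\mu,\nu)$ of finite cost. Then $g^C$ is bounded above by the integrable function $q(x)=C(x,\gamma_x)-\gamma_x(g)$. By measurable selection \cite[Propositions 7.47 and 7.50]{BeSh}, $g^C$ is universally measurable, and for each $n$ there is a Borel kernel $(\rho_x)_x$ in $\cP_p(Y)$ with
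\[
C(x,\rho_x)-\rho_x(g)\le q_n(x):=\max(g^C(x),-n)+1/n\quad\mu\text{-a.s.}
\]
Use the kernel $\rho_x$ on $A_k=\{x:\rho_x(w)\le k\}$ and $\gamma_x$ elsewhere. The resulting coupling has a second marginal $\nu'\in\cP_p(Y)$, so
\[
-V^*(g)\le V(\nu')-\nu'(g)\le\int_{A_k}q_n\,d\mu+\int_{X\setminus A_k}q\,d\mu .
\]
Letting $k\to\infty$ and then $n\to\infty$ gives $-V^*(g)\le\mu(g^C)$. In particular $g^C$ is integrable. Choose a Borel set of full measure on which $g^C$ is finite and Borel, and let $f=g^C$ there and $f=-\infty$ elsewhere.

The first assertion now follows from the Fenchel--Moreau identity $V(\nu)=\sup_g\{\nu(g)-V^*(g)\}$.

\emph{Step 2: The bound on $g$.} For $\zeta\in L^\infty(\nu)$ and $m\in\cM_p$ set
\[
N(\zeta)=\nu(G|\zeta|)+L\|\zeta\|_\infty,\qquad W(m)=\inf_{\zeta}\{V(m+\zeta\nu)+N(\zeta)\}.
\]
Then $W$ is convex and non-negative, and \eqref{eq:calm} says that $W(\nu)=V(\nu)$.

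To see that $W$ is lsc, let $m_\alpha\to m$ be a net with $V(m_\alpha+\zeta_\alpha\nu)+N(\zeta_\alpha)<r$. Then $\|\zeta_\alpha\|_\infty\le r/L$, so $\zeta_\alpha\to\zeta$ in the weak* topology along a subnet. Since $\cC_p\subseteq L^1(\nu)$, we have $m_\alpha+\zeta_\alpha\nu\to m+\zeta\nu$. As $V$ is lsc and $N$ is weak* lsc, $W(m)\le r$.

The conjugate of $W$ is
\[
W^*(g)=V^*(g)+\sup_\zeta\{-\nu(\zeta g)-N(\zeta)\}=V^*(g)+\sup_{r\ge0}r\big[\nu\big((|g|-G)^+\big)-L\big].
\]
By Fenchel--Moreau, $V(\nu)$ is therefore the supremum of $\nu(g)-V^*(g)$ over all $g\in\cC_p$ with $\nu((|g|-G)^+)\le L$. Step 1 completes the proof.
\end{proof}

\subsection{Dual attainment}\label{ssec:attain}
The \emph{limit pair} $(f,g)$ of a sequence $(f_n,g_n)_n$ is defined by $f=\lim_nf_n$ where this limit exists in $\R$ and $f=-\infty$ elsewhere, and likewise for $g$. The tail conditions enter through the next lemma. Small $t$ gives admissibility of the limit pair, and large $t$ shows that no value is lost.

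\begin{lemma}\label{lem:key}
Let $(f_n,g_n)$ be admissible pairs with $g_n\in\cC_p$ and with limit pair $(f,g)$. Suppose that $C(x,\rho)<\infty$, $f(x)>-\infty$ and $g\in\cL^1(\rho)$. Put $\ell=\limsup_n\,(f_n(x)+\rho(g_n))$.
\begin{enumerate}[\upshape(i)]
\item If \T{0} holds at $(x,\rho)$, then $f(x)+\rho(g)\le C(x,\rho)$.
\item The same is true if \T{t} holds at $(x,\rho)$ for $0<t<1$ and $\ell>-\infty$.
\item If \T{t} holds at $(x,\rho)$ for all $t>1$, then $\ell\le f(x)+\rho(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_n=f_n(x)+g_n$ and $u=f(x)+g$. We may discard the finitely many $n$ with $f_n(x)=-\infty$. Since $g>-\infty$ $\rho$-a.s., we have $u_n\to u$ $\rho$-a.s. By Egorov's theorem there is an exhaustion such that, outside a $\rho$-null set, the convergence is uniform on each $Y_k$. Let $(\xi_j)_j$ be given by \T{t} for this exhaustion. Admissibility and homogeneity yield
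\[
t\,\rho(u_n)+\rho\big((\xi_j-t)u_n\big)=\rho(\xi_ju_n)\le C(x,\xi_j\rho).
\]
The function $\xi_j-t$ is bounded and vanishes outside some $Y_k$. Hence the second term tends to $\rho((\xi_j-t)u)$ as $n\to\infty$. Letting then $j\to\infty$, dominated convergence gives
\[
t\,\ell+(1-t)\,\rho(u)\le C(x,\rho),
\]
where the first term is absent for $t=0$. This proves (i). For (ii) let $t\downarrow0$. For (iii) divide by $t$ and let $t\to\infty$.
\end{proof}

We use Koml\'os' theorem \cite{Ko} in the following form: an $L^1$-bounded sequence has a subsequence such that the Ces\`aro means of every further subsequence converge a.s.\ to an integrable limit.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $(f,g)$ is a quasi-sure optimizer, then \eqref{eq:weak} reads $V(\xi\nu)\ge V(\nu)+\nu((\xi-1)g)$. Hence \eqref{G} holds with $G=|g|$ $\nu$-a.s., and $\Sl(\mu,\nu)\le\nu(|g|)$.

For the converse implications, Proposition~\ref{prop:seq} provides admissible integrable pairs $(f_n,g_n)$ with $g_n\in\cC_p$ and $\mu(f_n)+\nu(g_n)\to V(\nu)$. In case (i) we apply it with the given $G$ and $L=2^{-n}$. Then all $|g_n|$ are dominated by the integrable function $G+\sum_m(|g_m|-G)^+$, and we let $\gamma$ be any coupling of finite cost. In case (ii) we apply it with $G=0$ and $L=\Sl(\mu,\nu)+1/n$, so that $\limsup_n\nu(|g_n|)\le\Sl(\mu,\nu)$.

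In both cases $(g_n)_n$ is bounded in $L^1(\nu)$. Since $f_n(x)\le C(x,\gamma_x)+\gamma_x(|g_n|)$ and $\mu(f_n)$ is bounded below, $(f_n)_n$ is bounded in $L^1(\mu)$. All these properties survive the passage to Ces\`aro means of a subsequence. We may thus assume that $f_n$ and $g_n$ converge a.s.\ and that the limit pair $(f,g)$ is integrable. In case (ii), Fatou's lemma gives $\nu(|g|)\le\Sl(\mu,\nu)$.

The Borel set $R=\{\rho:\liminf_n\rho(|g_n|)<\infty\}$ is $\nu$-full by Fatou's lemma. For $\rho\in R$ we have $\limsup_n\rho(g_n)>-\infty$, so Lemma~\ref{lem:key}(ii) shows that $(f,g)$ is quasi-surely admissible. Under \T{0} it is admissible by Lemma~\ref{lem:key}(i).

It remains to compute its value. For $\mu$-a.e.\ $x$ we have $C(x,\gamma_x)<\infty$, $f(x)>-\infty$, $g\in\cL^1(\gamma_x)$ and
\[
\limsup_n\,\big(f_n(x)+\gamma_x(g_n)\big)\le f(x)+\gamma_x(g).
\]
The inequality follows from dominated convergence in case (i) and from Lemma~\ref{lem:key}(iii) in case (ii). The functions $f_n(x)+\gamma_x(g_n)$ have the integrable majorant $C(x,\gamma_x)$. By Fatou's lemma,
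\[
V(\nu)=\lim_n\int \big(f_n(x)+\gamma_x(g_n)\big)\,\mu(dx)\le\mu(f)+\nu(g).
\]
Together with \eqref{eq:weak}, this proves (i)--(iii).

For (iv), the function $C(x,\pi_x)-f(x)-\pi_x(g)$ is a.s.\ non-negative. Its integral is the difference of the outer terms in $\mu(f)+\nu(g)\le V(\nu)\le\int C(x,\pi_x)\,\mu(dx)$.
\end{proof}

\begin{example}[The roles of large $t$ and of $t=0$]\label{ex:sharp}
Let $X$ be a point, let $Y=\{2,3,\dots\}$ carry the discrete metric, and let $\nu$ have full support. We absorb the constant $f$ into $g$.

(a) The cost $C(\rho)=\sup_n(1-\frac1n)\rho(n)/\nu(n)$ satisfies \eqref{C} and has value $1$ and slope at most $1$. A quasi-sure optimizer would satisfy $\nu(g)=1$ and $\nu(\xi g)\le\sup_n(1-\frac1n)\xi(n)$ for all bounded $\xi\ge0$. The choice $\xi=1_{\{g>0\}}$ forces $g\ge0$, and then $\xi(n)=n/(n-1)$ gives a contradiction. So the additional hypothesis in Theorem~\ref{thm:main}(ii) is needed.

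(b) In the spirit of \cite[Example 2.10]{BPRS}, let $C(\rho)=1-\prod_n\rho(n)^{a_n}$ with $a_n=2^{1-n}$, and choose $\nu$ with $C(\nu)=1$. As $\sum_na_n=1$, the functions $\xi_j=1_{Y_j}+t1_{Y\setminus Y_j}$ verify \T{t} for every $t>0$. The slope is $0$. A dual optimizer would satisfy $g(n)\le C(\delta_n)=1$ and $\nu(g)=1$. Thus $g\equiv1$, which is not admissible. So \T{0} cannot be dropped from Theorem~\ref{thm:main}(iii).\hfill$\diamond$
\end{example}

\subsection{Verifying the hypotheses}
Following the terminology of \cite{JST}, we say that $C$ has the \emph{Lebesgue property} if $C(x,\xi_j\rho)\to C(x,\rho)$ whenever $C(x,\rho)<\infty$ and $\xi_j\ge0$ are uniformly bounded with $\xi_j\to1$ $\rho$-a.s. For an exhaustion we write
\[
e_k^t:=1_{Y_k}+t1_{Y\setminus Y_k}.
\]
Taking $\xi_j=e_j^t$ shows that the Lebesgue property implies \T{t} for all $t\ge0$. By dominated convergence, the following costs and their sums are hereditary and have the Lebesgue property: real-valued costs that are continuous in $\rho$; linear costs $\int c(x,y)\,\rho(dy)$ with $c:X\times Y\to[0,\infty]$ Borel and lsc in $y$; and the relative entropy with respect to a fixed probability.

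\begin{lemma}\label{lem:slope}
Let $Z$ be a linear subspace of $\{\zeta\in L^\infty(\nu):\nu(\zeta)=0\}$ such that $V(\xi\nu)=\infty$ whenever $\xi\in\cD(\nu)$ and $\xi-1\notin Z$. Let $\eps\in(0,1]$. If $V((1+\zeta)\nu)\le M<\infty$ for all $\zeta\in Z$ with $\|\zeta\|_\infty\le\eps$, then $\Sl(\mu,\nu)\le M/\eps$.
\end{lemma}

\begin{proof}
Let $\xi=1+\zeta\in\cD(\nu)$ with $\zeta\in Z$ and $r=\|\zeta\|_\infty>0$. Since $r+\eps=\eps\xi+r(1-\eps\zeta/r)$, convexity gives $\eps V(\nu)\le(r+\eps)V(\nu)\le\eps V(\xi\nu)+rM$.
\end{proof}

\begin{proposition}\label{prop:verify}
Let $C$ be a cost.
\begin{enumerate}[\upshape(i)]
\item Condition \eqref{C} implies \T{0}.
\item Under \eqref{B}, the coupling $\mu\otimes\nu$ has finite cost, \T{t} holds along it for all $t>1$, and $\Sl(\mu,\nu)<\infty$.
\item If $C$ is real-valued, it satisfies \T{t} for all $t>1$.
\item If $C$ is hereditary and \eqref{eq:prod} holds, then $\Sl(\mu,\nu)<\infty$.
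\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $\xi_j=1_{Y_j}$ and note that $\rho(Y_j)\to1$.

For (ii) and (iii), we first observe that \T{t} holds at $(x,\rho)$ for all $t>1$ provided that, for every exhaustion,
\begin{equation}\label{eq:M}
M:=\sup_{s>1}\,\limsup_kC(x,e_k^s\rho)<\infty.
\end{equation}
Indeed, for $\eps\in(0,1)$ we have $e_k^t=(1-\eps)+\eps e_k^s$ with $s=1+(t-1)/\eps$. Hence $\limsup_kC(x,e^t_k\rho)\le(1-\eps)C(x,\rho)+\eps M$, and we let $\eps\downarrow0$.

Assume \eqref{B}. Then $C(x,\nu)\le a(x)+\nu(|b|)+h(1)$ is integrable. For $s>1$ the masses $m_k=\nu(e_k^s)\ge1$ tend to $1$, and
\[
C(x,e_k^s\nu)\le m_k\big[a(x)+\nu(e_k^s|b|)+h(1)+h(s)\,\nu(Y\setminus Y_k)\big]\longrightarrow a(x)+\nu(|b|)+h(1).
\]
This is \eqref{eq:M} for $\rho=\nu$. Product couplings show that $V(\xi\nu)\le\mu(a)+2\nu(|b|)+h(2)$ for $\xi\in\cD(\nu)$ with $\xi\le2$. So Lemma~\ref{lem:slope} applies to the space of all centered $\zeta$, which proves (ii).

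Let $C$ be real-valued. The function $F(\xi)=C(x,\xi\rho)$ is finite, subadditive and lsc on the positive cone of $L^1(w\rho)$. By Baire's theorem it is bounded by some $M_0$ on a non-empty relatively open subset of this cone. That subset contains a bounded function, say $\xi_0\le K$ with $K\ge1$. Write
\[
Ke_k^s=\big[\xi_0+K(s-1)1_{Y\setminus Y_k}\big]+\big[K-\xi_0\big].
\]
The first bracket tends to $\xi_0$ in $L^1(w\rho)$. Therefore \eqref{eq:M} holds with $M\le(M_0+F(K-\xi_0))/K$, which proves (iii).

For (iv), take a maximizing sequence $(f_n,g_n)_n$ with $g_n\in\cC_p$ from Proposition~\ref{prop:seq}, normalized by $\nu(g_n)=0$. Then $f_n\le C(\cdot,\nu)$ and $\mu(f_n)\to V(\nu)$, so $\limsup_nf_n>-\infty$ a.s.\ by Fatou's lemma. Choose $x$ with $C(x,\nu)<\infty$ and a subsequence along which $f_n(x)$ is bounded. Along it, $L:=\sup_n\nu(|g_n|)$ is finite by Lemma~\ref{lem:ubp}. Applying \eqref{eq:weak} to $(f_n,g_n)$ and letting $n\to\infty$ gives $V(\xi\nu)\ge V(\nu)-L\|\xi-1\|_\infty$.
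\end{proof}

Combining Proposition~\ref{prop:verify} with Theorem~\ref{thm:main}, we obtain the following.

\begin{corollary}\label{cor:real}
Suppose that $C$ is real-valued and satisfies \eqref{C}, or that $C$ is hereditary and has the Lebesgue property. Then $C$ satisfies \T{t} for all $t\ge0$, and $\DD(\mu,\nu)$ is attained whenever \eqref{eq:prod} holds.
\end{corollary}

For instance, the corollary applies to $C(x,\rho)=\rho(c(x,\cdot))+\eps(x)H(\rho|\nu)$, where $H$ is the relative entropy, $c$ is as above and $\mu\otimes\nu$-integrable, and $\eps:X\to(0,\infty)$ is Borel. Unless $\nu$ is a Dirac measure, \eqref{B} would force $\eps\in\cL^1(\mu)$.

\subsection{Necessity of the tail conditions}

\begin{theorem}\label{thm:nec}
For a hereditary cost $C$ the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $C$ satisfies \T{t} for all $t>0$.
\item A quasi-sure optimizer exists for all $\mu,\nu$ with $\WT(\mu,\nu)<\infty$ and $\Sl(\mu,\nu)<\infty$.
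\item A quasi-sure optimizer exists for all $\mu,\nu$ that satisfy \eqref{eq:prod}.
\item A quasi-sure optimizer exists whenever $\mu=\delta_x$ and $C(x,\nu)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), Proposition~\ref{prop:verify}(iv) gives (ii)$\Rightarrow$(iii), and (iv) is a special case of (iii).

Assume (iv). Fix $t>0$, an exhaustion, and $(x,\rho)$ with $C(x,\rho)<\infty$. The function $F(\xi)=C(x,\xi\rho)$ is finite, convex and lsc on the positive cone of the Banach space $L^\infty(\rho)$. Hence it is norm continuous on the interior of that cone.

Let $v$ be a countable convex combination of the functions $e_k^t$. It takes values between $\min(1,t)$ and $\max(1,t)$. Put $\nu=v\rho/\rho(v)$, so that $\WT(\delta_x,\nu)=C(x,\nu)<\infty$, and let $(f,g)$ be a quasi-sure optimizer for $(\delta_x,\nu)$. Then $u=f(x)+g$ lies in $L^1(\rho)$ and $\rho(vu)=F(v)$. By \eqref{eq:weak} and homogeneity, $\rho(\xi u)\le F(\xi)$ for all bounded $\xi\ge0$.

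For each $j$ we can thus apply Lemma~\ref{lem:simons} to $(e_k^t)_{k\ge j}$. It yields a countable convex combination of these functions at which $F<F(1)+1/j$. This combination is an interior point of the cone. By norm continuity there is also a finite convex combination $\xi_j$ of $(e_k^t)_{k\ge j}$ with $F(\xi_j)<F(1)+1/j$. It equals $1$ on $Y_j$ and $t$ outside some $Y_k$. Hence \T{t} holds at $(x,\rho)$.
\end{proof}

\section{Potentials without integrability}

We now allow the slope to be infinite. The integrals $\mu(f)$ and $\nu(g)$ may then be undefined, so the value of a pair is computed along couplings. For the sufficiency of complementary slackness we use a \emph{doubling condition}:
\begin{equation}\label{D}\tag{$\mathsf D$}
\int C\big(x,\xi(x,\cdot)\pi_x\big)\,\mu(dx)<\infty
\end{equation}
for all $\pi\in\cpl(\mu,\nu)$ of finite cost and all Borel $\xi:X\times Y\to[1,2]$.

\begin{theorem}\label{thm:relaxed}
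Let $C$ be a hereditary cost that satisfies \T{t} for all $t\ge0$, and let $\WT(\mu,\nu)<\infty$. Suppose that for $\mu$-a.e.\ $x$ there is $\nu^x\in\cP_p(Y)$ with $\nu\ll\nu^x$ and $C(x,\nu^x)<\infty$. Then there is an admissible pair $(f,g)$ of a.s.\ finite potentials with the following properties.
\begin{enumerate}[\upshape(i)]
\item (dual attainment) If $\pi\in\cpl(\mu,\nu)$ has finite cost, then $g\in\cL^1(\pi_x)$ $\mu$-a.s.\ and
\[
\WT(\mu,\nu)\le\int\big(f(x)+\pi_x(g)\big)\,\mu(dx)\le\int C(x,\pi_x)\,\mu(dx).
\]
\item (necessity of slackness) Every optimal coupling satisfies \eqref{eq:slack}.
\item (sufficiency of slackness) Under \eqref{D}, every coupling of finite cost that satisfies \eqref{eq:slack} is optimal.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:real}, the theorem applies to every real-valued cost with \eqref{C} and finite value. It also applies to linear costs with finite value and $c<\infty$ $\mu\otimes\nu$-a.s., with or without a term $\eps H(\rho|\nu)$. There one takes $\nu^x$ proportional to $(1+c(x,\cdot))^{-1}\nu$, and \eqref{D} holds. For costs that are lsc in $y$, this recovers the existence of dual maximizers in \cite{BS}.

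\begin{proof}
Let $\pi^*$ be an optimal coupling. By Proposition~\ref{prop:seq} there are admissible integrable pairs $(f_n,g_n)$ with $g_n\in\cC_p$ and $\mu(f_n)+\nu(g_n)\ge\WT(\mu,\nu)-2^{-n}$. The non-negative functions $C(x,\pi_x^*)-f_n(x)-\pi^*_x(g_n)$ have summable integrals, so they tend to $0$ a.s. Let $X_0$ be a Borel set of full measure on which this convergence holds, $C(x,\pi_x^*)$ and all $f_n(x)$ are finite, and $\nu^x$ exists. By Lemma~\ref{lem:ubp},
\[
M(x):=\sup_n\pi_x^*\big(|f_n(x)+g_n|\big)<\infty\qquad\text{for }x\in X_0.
\]

\emph{Step 1: For each $x\in X_0$ there are Borel sets $E_k^x\uparrow X_0$ such that}
\begin{equation}\label{eq:avg}
\sup_n\Big(f_n(x)-\frac1{\mu(A)}\int_Af_n\,d\mu\Big)<\infty\qquad\text{for all Borel }A\subseteq E_k^x\text{ with }\mu(A)>0.
\end{equation}
Take a finite version of $d\nu/d\nu^x$ and put
\[
Z_k=\{d\nu/d\nu^x\le k\},\qquad E_k^x=\{z\in X_0:M(z)\le k,\ \pi_z^*(Z_k)\ge1/2\}.
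\]
For $A$ as in \eqref{eq:avg}, consider the probability
\[
\sigma:=\frac1{\mu(A)}\int_A\pi^*_z(\,\cdot\,|Z_k)\,\mu(dz)\le\frac{2}{\mu(A)}\,\nu|_{Z_k}\le\frac{2k}{\mu(A)}\,\nu^x .
\]
Since $C$ is hereditary, $C(x,\sigma)<\infty$. For $z\in A$ we have $|f_n(z)+\pi_z^*(g_n|Z_k)|\le2k$. Therefore
\[
f_n(x)-\frac1{\mu(A)}\int_Af_n\,d\mu\le f_n(x)+\sigma(g_n)+2k\le C(x,\sigma)+2k.
\]

\emph{Step 2: Compactness.} By Lemma~\ref{lem:select}, after passing to a subsequence there are $x_0\in X_0$ and a non-null Borel set $B\subseteq X_0$ with $f_n\le f_n(x_0)$ on $B$ for all $n$. Adding a constant to $f_n$ and subtracting it from $g_n$ changes neither $M$ nor \eqref{eq:avg}. We may therefore assume that $f_n(x_0)=0$.

For $x\in X_0$ and large $k$, the set $A=B\cap E_k^x$ is non-null and $f_n\le0$ on it. So \eqref{eq:avg} shows that $\bar f(x):=\sup_nf_n(x)<\infty$. Consequently the sets $A_k=E_k^{x_0}\cap\{\bar f\le k\}$ increase to $X_0$. On $A_k$ we have $f_n\le k$, while $\int_{A_k}f_n\,d\mu$ is bounded below in $n$ by \eqref{eq:avg} at $x_0$. Hence $c_k:=\sup_n\int_{A_k}|f_n|\,d\mu<\infty$.

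Let $\mu'$ be the probability proportional to $\sum_k2^{-k}(k+c_k)^{-1}\mu|_{A_k}$, and let $\nu'=\int\pi_x^*\,\mu'(dx)$. Then $\mu'\sim\mu$ and $\nu'\sim\nu$. Moreover $\sup_n\mu'(|f_n|)<\infty$ and $\mu'(M)<\infty$, and
\[
\nu'(|g_n|)\le\mu'(M)+\mu'(|f_n|).
\]
We apply Koml\'os' theorem under $\mu'$ and $\nu'$ and pass to Ces\`aro means. The new pairs are admissible, their values tend to $\WT(\mu,\nu)$, and their limit pair $(f,g)$ is a.s.\ finite. It is admissible by Lemma~\ref{lem:key}(i).

\emph{Step 3: Proof of \textup{(i)} and \textup{(ii)}.} Let $\pi$ have finite cost and put $\ell(x)=\limsup_n\,(f_n(x)+\pi_x(g_n))$. Fatou's lemma with the majorant $C(x,\pi_x)$ gives $\mu(\ell)\ge\WT(\mu,\nu)$. So for a.e.\ $x$ we have $\ell(x)>-\infty$, and by Lemma~\ref{lem:ubp} a subsequence of $f_n(x)+g_n$ is bounded in $L^1(\pi_x)$. For a.e.\ $x$ this sequence also converges $\pi_x$-a.s.\ to $f(x)+g$, whence $g\in\cL^1(\pi_x)$. Lemma~\ref{lem:key} now yields
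\[
\ell(x)\le f(x)+\pi_x(g)\le C(x,\pi_x)\quad\mu\text{-a.s.}
\]
Integration proves (i). If $\pi$ is optimal, the outer terms in (i) agree, which proves (ii).

\emph{Step 4: Proof of \textup{(iii)}.} Put $u(x,y)=f(x)+g(y)$ and let $\pi$ have finite cost. With $\xi=1+1_{\{u>0\}}$, admissibility gives
\[
\pi_x(u(x,\cdot))+\pi_x(u^+(x,\cdot))\le C(x,\xi(x,\cdot)\pi_x)\quad\mu\text{-a.s.}
\]
The first term is $\mu$-integrable by (i), and the right-hand side by \eqref{D}. Thus $u^+\in L^1(\pi)$, and then $u\in L^1(\pi)$.

Let $\tau_m$ be the truncation to $[-m,m]$. It is odd and $1$-Lipschitz, so $|\tau_m(f(x))+\tau_m(g(y))|\le|u(x,y)|$. By dominated convergence,
\[
\pi(u)=\lim_m\big(\mu(\tau_m\circ f)+\nu(\tau_m\circ g)\big).
\]
The right-hand side does not depend on $\pi$, and for $\pi^*$ the left-hand side equals $\WT(\mu,\nu)$. If $\pi$ satisfies \eqref{eq:slack}, its cost is therefore $\pi(u)=\WT(\mu,\nu)$.
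\end{proof}

\begin{example}[Slackness without optimality]
Without \eqref{D}, assertion (iii) can fail for every choice of potentials, even for a real-valued continuous cost. Let $X=Y=\{0,1,\dots\}$ with the discrete metric and $\mu(n)=\nu(n)=2^{-n-1}$. The kernel $\kappa_n=\frac12(\delta_0+\delta_{n+1})$ defines a coupling $\kappa$ of $\mu$ and $\nu$. Put $v(n)=2^{n+1}-2$, so that $\kappa_n(v)=v(n)+1$, and $v_m=\min(v,v(m))$. Let $s_n(\rho)$ be $v(n+1)$ times the $\ell^1$-distance from $\rho$ to the segment $[\delta_n,\kappa_n]$, and define
\[
C(n,\rho)=v(n)+2-\rho(v_{n+1})+s_n(\rho)^2 .
\]
This function is convex and continuous in $\rho$, with $C(n,\kappa_n)=1$ and $C(n,\delta_n)=2$. We claim that
\begin{equation}\label{eq:ex}
C(n,\rho)+\rho(v_m)\ge1+\kappa_n(v_m)-\tfrac14\,1_{\{n\ge m\}}.
\end{equation}
For $n<m$ this follows from $v_m\ge v_{n+1}$ and $\kappa_n(v_m)=v(n)+1$. For $n\ge m$, the function $r=v_{n+1}-v_m$ takes values in $[0,v(n+1)]$ and $r(n)\le\kappa_n(r)$. Hence $\rho(r)\le\kappa_n(r)+s_n(\rho)$, and \eqref{eq:ex} follows from $s^2-s\ge-\frac14$.

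Taking $m=0$ shows that $C\ge0$. Integrating \eqref{eq:ex} along any coupling and letting $m\to\infty$ shows that $\kappa$ is optimal, with value $1$.

Let $(f,g)$ be any admissible pair for which $\kappa$ satisfies \eqref{eq:slack}. Testing \eqref{eq:adm} at $\kappa_n+\eps(\delta_{n+1}-\delta_0)$, $|\eps|\le\frac12$, gives
\[
\eps\big(g(n+1)-g(0)\big)\le-\eps\,v(n+1)+O(\eps^2).
\]
Thus $g=g(0)-v$ and $f=v+2-g(0)$. It follows that $f(n)+g(n)=C(n,\delta_n)$ for all $n$. So the identity coupling satisfies \eqref{eq:slack}, although its cost is $2$.\hfill$\diamond$
\end{example}

\section{Weak martingale transport}

Let $X=Y=\R^d$ and $\mu,\nu\in\cP_p(\R^d)$. Given a cost $\widehat C$, define
\[
C(x,\rho)=\begin{cases}\widehat C(x,\rho)&\text{if }\mean(\rho)=x,\\ \infty&\text{otherwise.}\end{cases}
\]
This is again a cost, and $\WT(\mu,\nu)$ is the infimum of $\int\widehat C(x,\pi_x)\,\mu(dx)$ over all martingale couplings. By Strassen's theorem \cite{St}, such couplings exist if and only if $\mu\le_c\nu$.

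\begin{theorem}\label{thm:mart}
Suppose that $\widehat C$ has the Lebesgue property.
\begin{enumerate}[\upshape(i)]
\item $C$ satisfies \T{t} for all $t\ge0$. In particular, if $\WT(\mu,\nu)<\infty$, then $\DD(\mu,\nu)$ is attained if and only if $\Sl(\mu,\nu)<\infty$.
\item Suppose that $\widehat C(x,\rho)\le a(x)+\rho(b)$ with non-negative $a\in\cL^1(\mu)$, $b\in\cL^1(\nu)$, and that for some $\eps\in(0,1)$
\begin{equation}\label{eq:strict}
\mu\le_c(1-\eps)\nu+\eps\,\delta_{\mean(\nu)}.
\end{equation}
Then there is a dual optimizer $(f,g)$ with $\nu(|g|)\le(\mu(a)+2\nu(b))/\eps$.
\end{enumerate}
\end{theorem}

If $\mu_0\le_c\nu$, then the image $\mu$ of $\mu_0$ under $x\mapsto(1-\eps)x+\eps\mean(\nu)$ satisfies \eqref{eq:strict} by Jensen's inequality. So \eqref{eq:strict} holds after an arbitrarily small contraction of the first marginal.

\begin{proof}
(i) Fix $t\ge0$, an exhaustion, and $(x,\rho)$ with $C(x,\rho)<\infty$. For bounded Borel $\eta$ write $\Lambda\eta=\int\eta(y)(y-x)\,\rho(dy)\in\R^d$, so that $\Lambda1=0$. The subspaces
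\[
H_k=\{\Lambda\eta:\eta\text{ bounded},\ \eta=0\text{ outside }Y_k\}
\]
increase, hence they are constant from some index $k_0$ on. The vectors
\[
d_k:=\Lambda e_k^t=(1-t)\Lambda1_{Y_k}
\]
lie in $H_{k_0}$ and tend to $0$. Choosing preimages of a basis of $H_{k_0}$, we find functions $\eta_k$ that vanish outside $Y_{k_0}$, tend to $0$ uniformly and satisfy $\Lambda\eta_k=-d_k$.

For large $k$ the function $\xi_k=e_k^t+\eta_k$ is non-negative, equals $t$ outside $Y_k$, and satisfies $\Lambda\xi_k=0$. By the Lebesgue property, $C(x,\xi_k\rho)=\widehat C(x,\xi_k\rho)\to C(x,\rho)$. This is \T{t}, and the criterion follows from Theorem~\ref{thm:intro}.

(ii) Let $Z$ be the space of all $\zeta\in L^\infty(\nu)$ with $\nu(\zeta)=0$ and $\int y\,\zeta(y)\,\nu(dy)=0$. If $\xi\in\cD(\nu)$ and $\xi-1\notin Z$, then $\mu$ and $\xi\nu$ have different means, so $V(\xi\nu)=\infty$.

If $\zeta\in Z$ and $\|\zeta\|_\infty\le\eps$, then $\sigma=(1+\zeta/\eps)\nu$ is a probability with the same mean as $\nu$. Hence
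\[
\mu\le_c(1-\eps)\nu+\eps\,\delta_{\mean(\nu)}\le_c(1-\eps)\nu+\eps\sigma=(1+\zeta)\nu .
\]
Strassen's theorem gives $V((1+\zeta)\nu)\le\mu(a)+2\nu(b)$. The claim follows from Lemma~\ref{lem:slope} and Theorem~\ref{thm:intro}(ii).
\end{proof}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:ubp}
Let $C$ be hereditary and $C(x,\rho)<\infty$. Let $(f_n,g_n)$ be admissible with $g_n\in\cC_p$, and put $u_n=f_n(x)+g_n$. If $\inf_n\rho(u_n)>-\infty$, then $\sup_n\rho(|u_n|)<\infty$.
\end{lemma}

\begin{proof}
For $|\zeta|\le1$ we have $\pm\rho(\zeta u_n)\le C(x,(1\pm\zeta)\rho)-\rho(u_n)$, and the right-hand side is bounded above in $n$. The claim follows from the uniform boundedness principle on $L^\infty(\rho)$.
\end{proof}

The next lemma is a version of Simons' inequality \cite{Si} in which the functions $u$ need not form a bounded set. The argument is that of Oja \cite{Oja}. We include it to show that boundedness is not used.

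\begin{lemma}\label{lem:simons}
Let $F:L^\infty_+(\rho)\to[0,\infty)$ be positively homogeneous. Let $e_k\ge0$ be uniformly bounded with $e_k\to1$ $\rho$-a.s., and let $K_j$ be the set of countable convex combinations of $(e_k)_{k\ge j}$. Suppose that for each $v\in K_1$ there is $u\in L^1(\rho)$ with $\rho(vu)=F(v)$ and $\rho(\xi u)\le F(\xi)$ for all $\xi\in L^\infty_+(\rho)$. Then $\inf_{K_1}F\le F(1)$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and put $v_0=0$. Given $v_k$, choose $z_{k+1}\in K_{k+1}$ with
\[
F(2^kv_k+z_{k+1})\le\inf_{z\in K_{k+1}}F(2^kv_k+z)+2^{-k-1}\eps,
\]
and set $v_{k+1}=v_k+2^{-k-1}z_{k+1}$. Then $v=\lim_kv_k$ lies in $K_1$, and $r_k=2^k(v-v_k)$ lies in $K_{k+1}$. Let $u$ be associated with $v$. Taking $z=r_k$ above, we get
\[
2^{k+1}\rho(v_{k+1}u)-2^k\rho(v_ku)=\rho\big((2^kv_k+z_{k+1})u\big)\le2^kF(v)+2^{-k-1}\eps.
\]
Summing over $k<m$ gives $2^m\rho(v_mu)\le(2^m-1)F(v)+\eps$. As $F(v)=\rho(vu)$, this means $F(v)\le\rho(r_mu)+\eps$. Finally $r_m\to1$ boundedly $\rho$-a.s., so $F(v)\le\rho(u)+\eps\le F(1)+\eps$.
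\end{proof}

\begin{lemma}\label{lem:select}
Let $(f_n)_n$ be real-valued measurable functions on a probability space $(X_0,\mu)$. There are $x_0\in X_0$, an infinite set $I\subseteq\N$ and a measurable set $B$ with $\mu(B)>0$ such that $f_n\le f_n(x_0)$ on $B$ for all $n\in I$.
\end{lemma}

\begin{proof}
Put $U_n(x)=\mu(f_n\le f_n(x))$ and $U=\limsup_nU_n$. For $r\in(0,1)$ we have $\mu(U_n>r)\ge1-r$, and hence $\mu(U\ge r)\ge1-r$. In particular $\sup U=1$.

Suppose that $U=1$ a.s. Choose $x_0$ and $n_1<n_2<\dots$ with $U_{n_i}(x_0)>1-2^{-i-1}$. Then $B=\bigcap_i\{f_{n_i}\le f_{n_i}(x_0)\}$ has measure at least $1/2$, and we take $I=\{n_1,n_2,\dots\}$.

Otherwise there are $r<1$ and $n_0$ such that $B=\{U_n<r\text{ for all }n\ge n_0\}$ is non-null. Choose $x_0$ with $U(x_0)>r$ and let $I=\{n\ge n_0:U_n(x_0)>r\}$. For $n\in I$ and $x\in B$ we have $U_n(x)<U_n(x_0)$, which forces $f_n(x)<f_n(x_0)$.
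\end{proof}

\end{document}
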